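\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\D{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\R{{\mathbb R}}
\def\<{\langle}
\def\>{\rangle}
\def\e{\epsilon}
\def\ff{\varphi}
\def\bt{\beta}
\def\la{\lambda}
\def\ka{\kappa}
\def\sp{\operatorname{span}}
\def\dist{\operatorname{dist}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Lower bounds for descent with respect to an arbitrary dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy minimization of a smooth convex function on $\R^d$ with respect to a dictionary of $N$ elements is studied. It is known that a well chosen dictionary provides an error of order $(d/\ln N)^{q/2}m^{1-q}$ after $m$ iterations, where $q\in(1,2]$ is the order of smoothness. We prove that, for functions with a minimizer in the unit ball, no dictionary does better. This holds for the algorithm with free relaxation for all $m$, and for the Chebyshev algorithm for $m\le d/2$. In the latter range the greedy step may be replaced by any rule based on the current gradient. In particular, for $q<2$ a dictionary of polynomial size gives the Chebyshev algorithm no worst-case advantage over the canonical basis in $d/2$ iterations, although it may contain very good sparse approximants of the minimizer.
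\end{abstract}

\section{Introduction. Known and new results}

{\bf 1.1. The problem setting.}
Temlyakov \cite{T} proposed to weaken the dependence of coordinate descent on the dimension by replacing the canonical basis with a redundant dictionary, preferably of size polynomial in $d$. He bounded the error in terms of one characteristic $\bt(\D)$ of the dictionary and found how large $\bt(\D)$ can be. This shows the limits of his bound, but not of the algorithms: a dictionary with other good properties could conceivably be much faster. We ask what can be achieved by the best dictionary of a given size.

We equip $\R^d$, $d\ge2$, with the Euclidean norm and denote the unit ball by $B$. A dictionary $\D$ is a finite subset of $B\setminus\{0\}$ that spans $\R^d$. Its elements are called atoms. We write $\D^\pm:=\D\cup(-\D)$ and
$$
\bt(\D):=\min_{\|v\|=1}\max_{g\in\D}|\<v,g\>|.
$$
For $1<q\le2$ let $\cE_q$ be the class of differentiable convex functions $E$ on $\R^d$ such that
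\be\label{1.1}
E(x+h)+E(x-h)-2E(x)\le2\|h\|^q,\qquad x,h\in\R^d,
\ee
the set $D:=\{x:E(x)\le E(0)\}$ is bounded, and the minimum $E^*$ is attained at some $x^*\in B$. Condition (\ref{1.1}) says that the modulus of smoothness satisfies $\rho(E,u)\le u^q$ on the whole space. Let $\cE_q^0\subset\cE_q$ consist of the functions with $D\subset B$. Other radii and smoothness constants reduce to these by scaling.

The following two algorithms from \cite{T1} are studied in \cite{T}. Both have a weakness parameter $t\in(0,1]$, start from $G_0:=0$, and at iteration $m$ take any $\ff_m\in\D$ with
\be\label{1.2}
|\<E'(G_{m-1}),\ff_m\>|\ge t\max_{g\in\D}|\<E'(G_{m-1}),g\>|.
\ee

{\bf Weak Chebyshev Greedy Algorithm (WCGA(co)).} The point $G_m$ minimizes $E$ on $\Phi_m:=\sp(\ff_1,\dots,\ff_m)$.

{\bf Weak Greedy Algorithm with Free Relaxation (WGAFR(co)).} The point $G_m$ minimizes $E$ on $\sp(G_{m-1},\ff_m)$.

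\medskip\noindent
{\bf 1.2. Known results.}
Our starting point is the following bound.

\begin{Theorem}[\cite{T}]\label{T1.1}
For $E\in\cE_q$ both algorithms satisfy
$$
E(G_m)-E^*\le C(t,q)\min\left(1,\bt(\D)^{-q}m^{1-q}\right).
$$
\end{Theorem}

This is Theorem 3.1 of \cite{T}, combined with the trivial bound $E(0)-E^*\le2$. It is stated there in terms of the radius of $D$, that is, for $\cE_q^0$. Its second proof, in subsection 3.3 of \cite{T}, uses only that $x^*\in B$. So does the first one, after we note that $\<E'(G_k),G_k\>=0$ and therefore $E(G_k)-E^*\le\<-E'(G_k),x^*\>\le\|E'(G_k)\|$.

For $d\le N\le e^d$ there is a dictionary of unit vectors with
\be\label{1.3}
|\D|\le N,\qquad \bt(\D)^2\ge c\,\frac{\ln(2N/d)}{d};
\ee
see \cite{BF}, \cite{K}, and compare Theorem 2.5 of \cite{T}. Indeed, for $N<5d$ take the canonical basis. Otherwise set $r:=\lfloor\log_5(N/d)\rfloor$, split the coordinates into $\lceil d/r\rceil$ blocks of size at most $r$, and take in the unit sphere of each block a $1/2$-net of at most $5^r$ points. Then $\bt(\D)\ge\frac78\lceil d/r\rceil^{-1/2}$.

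Upper bounds for wider families of algorithms, and for norming dictionaries, were obtained later in \cite{DT} and \cite{BBF}. The lower bounds for greedy algorithms that are known to us come either from the absence of good sparse approximants (see, for instance, \cite{J}) or from a dictionary built to be bad (see \cite{SX}, \cite{KS}). Neither approach answers our question, where the dictionary is chosen in favor of the algorithm.

One can view $\ff_m$ as an inexact, or quantized, gradient. For $q=2$ and gradients with relative error $\alpha<1$, Vasin and Gasnikov \cite{VG} proved a lower bound of order $m^{-2+(2/\pi)\arcsin\alpha}$ for all linear-span methods. In their model the errors are chosen by the adversary. Mayekar and Tyagi \cite{MT} proved that in nonsmooth stochastic optimization every memoryless quantizer with $r\le d$ bits loses a factor of order $(d/r)^{1/2}$. Their proof relies on the noise in the gradients. In our problem the gradients are exact.

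\medskip\noindent
{\bf 1.3. New results.}
For a class $\cE$ define
$$
e_m^{c}(N,\cE):=\inf_{|\D|\le N}\ \sup_{E\in\cE}\ \sup\,(E(G_m)-E^*),
$$
where the inner supremum is over all realizations of the WCGA(co). Define $e_m^{r}(N,\cE)$ in the same way for the WGAFR(co). Below $c$ and $C$ are positive absolute constants, $c_0$ is a sufficiently small absolute constant, and the constants in $\asymp$ depend only on $t$ and $q$. The case $t=1$ is included.

\begin{Theorem}\label{T1.2}
Let $1<q\le2$ and $d^2\le N\le e^{c_0d}$. Then
$$
e_m^{r}(N,\cE_q)\asymp\min\left(1,\Big(\frac{d}{\ln N}\Big)^{q/2}m^{1-q}\right),\qquad m\ge1.
$$
The same relation holds for $e_m^{c}(N,\cE_q)$ when $1\le m\le d/2$.
\end{Theorem}

A restriction on $m$ is necessary for the WCGA(co), which finds the minimum in $d$ iterations. For the smaller class $\cE_q^0$ we obtain the right order in two cases.

\begin{Theorem}\label{T1.3}
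Let $N\ge d$. If $1<q<2$ and $\ln N\le c_0d^{1/q-1/2}$, then
\be\label{1.4}
e_m^{c}(N,\cE_q^0)\asymp1,\qquad 1\le m\le d/2.
\ee
If $\ln N\le c_0d$, then
\be\label{1.5}
e_m^{r}(N,\cE_2^0)\asymp\min\left(1,\frac{d}{m\ln(2N/d)}\right),\qquad m\ge1.
\ee
\end{Theorem}

The upper bounds follow from Theorem \ref{T1.1} and (\ref{1.3}). The lower bounds in Theorem \ref{T1.2} are Theorems \ref{T3.1} and \ref{T4.1}. Those in Theorem \ref{T1.3} follow from Theorems \ref{T3.2} and \ref{T4.2}. It suffices to prove them for $t=1$, because a realization for $t=1$ is a realization for every $t$.

These bounds are not caused by a lack of sparse approximants. Take the dictionary (\ref{1.3}) with $N=d^2$ and let $m=\lfloor d/2\rfloor$. Matching pursuit applied to $x^*$ gives an $m$-sparse $x$ with $\|x-x^*\|\le(1-\bt(\D)^2)^{m/2}$. By (\ref{1.1}), $E(x)-E^*\le2d^{-c}$ for every $E\in\cE_q$. In contrast, for $q<2$ and large $d$, relation (\ref{1.4}) shows that the error of the WCGA(co) can remain of order one.

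The functions in our lower bounds may depend on $m$, and those used for Theorem \ref{T1.2} have large sets $D$. We do not know whether Theorem \ref{T1.2} holds in full for $\cE_q^0$. For instance, for $N=d^2$ we prove only that $e^c_{\lfloor d/2\rfloor}(N,\cE_2^0)$ lies between $c(\ln d)^{-2}$ and $C(t)(\ln d)^{-1}$.

The main idea is the following. The greedy step divides the possible gradients into at most $N$ cells. At each iteration we fix a cell of large Gaussian measure, in the spirit of the resisting oracles of \cite{NY}. Only after all the cells are fixed do we choose the direction of the minimizer, at random. By concentration of measure it can be moved into each of these cells by a relative perturbation of order $(\ln N/d)^{1/2}$. The selected atoms are then independent of this random choice, and the perturbed vectors are close enough to each other to be gradients of one smooth convex function.

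\section{Energy functions with a prescribed trajectory}

From now on $|\D|\le N$, $L:=\ln N\le c_0d$, and $p:=q/(q-1)\ge2$. Since $N\ge d$, by decreasing $c_0$ we may assume that $d$ and $L$ exceed any given absolute constant.

\medskip\noindent
{\bf 2.1. Interpolation.}
Constructing worst-case functions by interpolation is a method developed in \cite{THG}. The formula in the next proof is due to Azagra, Le Gruyer and Mudarra \cite{ALM}. We include the proof because we need uniqueness of minimizers.

\begin{Lemma}\label{L2.1}
Let $(x_i,y_i,a_i)\in\R^d\times\R^d\times\R$ be finitely many triples with distinct $y_i$. Suppose that for all $i,j$
\be\label{2.1}
\Delta(i,j):=a_j-a_i-\<y_i,x_j-x_i\>\ge\|y_i-y_j\|^p.
\ee
Then there is a differentiable convex $E$ with bounded level sets that satisfies (\ref{1.1}), $E(x_i)=a_i$ and $E'(x_i)=y_i$. Moreover, if a subspace $\Phi$ contains $x_i$ and is orthogonal to $y_i$, then $x_i$ is the only minimizer of $E$ on $\Phi$.
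\end{Lemma}
\begin{proof}
Set $\ell_i(x):=a_i+\<y_i,x-x_i\>$, $f_i(x):=\ell_i(x)+\|x-x_i\|^q$ and $f:=\min_if_i$. Let $E$ be the convex envelope of $f$:
$$
E(x):=\inf\Big\{\sum_s\mu_sf(z_s):\ \mu_s\ge0,\ \sum_s\mu_s=1,\ \sum_s\mu_sz_s=x\Big\}.
$$
For $j\ne i$ write $\alpha:=\|y_i-y_j\|>0$ and $r:=\|x-x_j\|$. By (\ref{2.1}) and Young's inequality,
$$
f_j(x)-\ell_i(x)\ge\alpha^p-\alpha r+r^q\ge\alpha^p/q+r^q/p.
$$
Hence for some $\e>0$ the convex function $\ell_i(x)+\e\|x-x_i\|^q$ lies below $f$. Therefore
$$
\ell_i(x)+\e\|x-x_i\|^q\le E(x)\le\ell_i(x)+\|x-x_i\|^q.
$$
This gives the values and gradients at $x_i$, boundedness of the level sets, and uniqueness. Next,
$$
\|z+h\|^q+\|z-h\|^q\le2(\|z\|^2+\|h\|^2)^{q/2}\le2\|z\|^q+2\|h\|^q,
$$
so each $f_i$ satisfies (\ref{1.1}). This property passes to a pointwise minimum. It also passes to the convex envelope, as we see by shifting all $z_s$ by $\pm h$. Finally, a convex function that satisfies (\ref{1.1}) is differentiable.
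\end{proof}

For $\eta>0$ and $m\ge1$ define
$$
\tau=\tau(\eta,m):=2^{-9}\min(1,\eta^{-q}m^{1-q}).
$$
Since $2^{-9}\le4^{-q}32^{1-q}$, we have
\be\label{2.2}
(4\tau)^p\le\frac{\tau}{32},\qquad(4\tau\eta)^p\le\frac{\tau}{32m}.
\ee

\begin{Lemma}\label{L2.2}
Let $\{0\}=\Phi_0\subset\dots\subset\Phi_m$ be subspaces, $x_k\in\Phi_k$, $u_k\perp\Phi_k$, and $\|v\|=1$. Suppose that

{\rm(a)} $\|u_k\|\le2$ and $\<u_k,v\>\ge1/2$ for $0\le k\le m$;

{\rm(b)} $\|u_j-u_k\|\le\eta+((j-k)/m)^{1/2}$ for $0\le k<j\le m$;

{\rm(c)} $\<u_k,x_j\>\ge(j-k)/(16m)$ for $0\le k<j\le m$.

\noindent Then there is $E\in\cE_q$ with $E^*=E(v/2)=0$ such that $x_k$ is the only minimizer of $E$ on $\Phi_k$ and
$$
E'(x_k)=-\tau u_k,\qquad E(x_k)=\frac{\tau}{32}\Big(2-\frac km\Big).
$$
\end{Lemma}
\begin{proof}
We apply Lemma \ref{L2.1} to these data together with the triple $(x_*,y_*,a_*):=(v/2,0,0)$. The gradients are distinct, because $u_k\ne0$ and $\<u_k,x_j\>>0=\<u_j,x_j\>$ for $k<j$. For $k<j$, orthogonality and (c) give
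$$
\Delta(j,k)=\frac{\tau(j-k)}{32m},\qquad
\Delta(k,j)=\tau\<u_k,x_j\>-\frac{\tau(j-k)}{32m}\ge\frac{\tau(j-k)}{32m}.
$$
By (b), (\ref{2.2}) and $p\ge2$,
$$
\|y_j-y_k\|^p\le\max\Big((2\tau\eta)^p,(2\tau)^p\,\frac{j-k}{m}\Big)\le\frac{\tau(j-k)}{32m}.
$$
Finally, $\Delta(*,k)=a_k\ge\tau/32$ and $\Delta(k,*)\ge\tau/4-\tau/16$, while $\|y_k\|^p\le(2\tau)^p\le\tau/32$.
\end{proof}

\noindent
{\bf 2.2. One vector close to many sets.}
Let $Z$ be a standard Gaussian vector in a Euclidean space $H$. We use the concentration inequality (see \cite{Le}): if $F$ is $1$-Lipschitz, then
\be\label{2.3}
{\mathbb P}\{F(Z)\ge{\mathbb E}F(Z)+r\}\le e^{-r^2/2},\qquad r\ge0.
\ee
For $r=3\sqrt L$ the right side is less than $N^{-4}$. We call $K\subset H$ {\it large in $H$} if its closure has Gaussian measure at least $N^{-4}$. For such $K$, inequality (\ref{2.3}) with $F=-\dist(\cdot,K)$ and $r={\mathbb E}\dist(Z,K)$ gives ${\mathbb E}\dist(Z,K)\le\sqrt{8L}$. A second application gives
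\be\label{2.4}
{\mathbb P}\{\dist(Z,K)\ge6\sqrt L\}\le N^{-4}.
\ee

\begin{Lemma}\label{L2.3}
Let $1\le m\le d/2$, let $e_1,\dots,e_m$ be orthonormal, and set $H_k:=\{e_1,\dots,e_k\}^\perp$. For $0\le k<m$ let $K_k$ be large in $H_k$. Then there is $z\in\R^d$ whose orthogonal projections $z_k$ onto $H_k$ satisfy, for all $0\le k<j\le m$,
\begin{gather}
\dist(z_k,K_k)<6\sqrt L,\qquad\dist(-z_k,K_k)<6\sqrt L,\label{2.5}\\
\|z_k-z_j\|\le\sqrt{j-k}+3\sqrt L,\label{2.6}\\
\sum_{k<i\le j}|\<z,e_i\>|\ge\tfrac34(j-k)-3\sqrt{L(j-k)},\label{2.7}\\
d/3\le\|z_m\|^2\le\|z\|^2\le2d.\label{2.8}
\end{gather}
\end{Lemma}
\begin{proof}
Take $z$ standard Gaussian. Each inequality in (\ref{2.5})--(\ref{2.7}) fails with probability at most $N^{-4}$, by (\ref{2.4}) and (\ref{2.3}). For (\ref{2.7}) note that the sum is $\sqrt{j-k}$-Lipschitz and has mean $\sqrt{2/\pi}\,(j-k)$. There are at most $4m^2\le N^2$ of these inequalities. By Chebyshev's inequality, (\ref{2.8}) fails with probability at most $C/d$.
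\end{proof}

\section{Lower bounds for the Chebyshev algorithm}

{\bf 3.1. An arbitrary selection rule.}
The first bound holds for a wide family of algorithms. A {\it selection rule} is any map $S$ that assigns to atoms $\ff_1,\dots,\ff_k$, $k\ge0$, and a vector $y\ne0$ an atom $S(\ff_1,\dots,\ff_k;y)$ not orthogonal to $y$.

{\bf Descent with the rule $S$.} Set $G_0:=0$. For $k=0,1,\dots$, as long as $E'(G_k)\ne0$, make two steps.

(1) Put $\ff_{k+1}:=S(\ff_1,\dots,\ff_k;E'(G_k))$.

(2) Take any $G_{k+1}\in\Phi_{k+1}$ with $E(G_{k+1})\le\inf_\la E(G_k+\la\ff_{k+1})$.

This covers exact line search, the WCGA(co) and the WGAFR(co), with the freedom in (\ref{1.2}) resolved by any such rule.

\begin{Theorem}\label{T3.1}
Let $|\D|\le N\le e^{c_0d}$, $1<q\le2$ and $1\le m\le d/2$. For every selection rule $S$ there is $E\in\cE_q$ such that every descent with the rule $S$ satisfies
$$
E(G_m)-E^*\ge c\min\left(1,\Big(\frac d{\ln N}\Big)^{q/2}m^{1-q}\right).
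$$
\end{Theorem}
\begin{proof}
Set $\eta:=15\sqrt{L/d}$ and $\tau:=\tau(\eta,m)$. We choose the atoms first. Suppose that linearly independent $\ff_1,\dots,\ff_k$, $k<m$, are chosen, and let $H_k:=\Phi_k^\perp$. Split the nonzero vectors $w\in H_k$ into at most $N$ classes according to the value of
$$
S(\ff_1,\dots,\ff_k;-\tau w/\sqrt d).
$$
The closure of some class $K_k$ has measure at least $1/N$, so $K_k$ is large in $H_k$. Let $\ff_{k+1}$ be the corresponding atom. Then $\<w,\ff_{k+1}\>\ne0$ for all $w\in K_k$. In particular, $\ff_{k+1}\notin\Phi_k$.

Orthonormalize $\ff_1,\dots,\ff_m$ and take $z$ from Lemma \ref{L2.3}. For $k<m$ choose $w_k\in K_k$ with $\|w_k-z_k\|\le6\sqrt L$. Put
\be\label{3.1}
w_m:=z_m,\qquad u_k:=w_k/\sqrt d,\qquad v:=z_m/\|z_m\|.
\ee
We check the conditions of Lemma \ref{L2.2}. Since $\<z_k,v\>=\|z_m\|$, (\ref{2.8}) gives
$$
\|u_k\|\le\sqrt2+6\sqrt{c_0},\qquad\<u_k,v\>\ge3^{-1/2}-6\sqrt{c_0}.
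$$
This implies (a). Condition (b) follows from (\ref{2.6}). Choose $\la_m,\la_{m-1},\dots,\la_1$, in this order, so that
$$
\la_{k+1}\<u_k,\ff_{k+1}\>\ge1+\sum_{i=k+2}^m|\la_i\<u_k,\ff_i\>|,\qquad0\le k<m,
$$
and set $x_j:=\sum_{i\le j}\la_i\ff_i$. Then $\<u_k,x_j\>\ge1$ for $k<j$, which implies (c). Let $E$ be the function from Lemma \ref{L2.2}.

Suppose that a descent has selected $\ff_1,\dots,\ff_k$ and $G_k=x_k$, where $k<m$. Then $E'(G_k)=-\tau w_k/\sqrt d$ with $w_k\in K_k$, so the next atom is $\ff_{k+1}$. Since $x_{k+1}=x_k+\la_{k+1}\ff_{k+1}$, step (2) gives $E(G_{k+1})\le E(x_{k+1})$. By uniqueness of the minimizer on $\Phi_{k+1}$ we get $G_{k+1}=x_{k+1}$. By induction, $E(G_m)-E^*=\tau/32$.
\end{proof}

Note that in this example all the selected atoms, and hence all the iterates, are orthogonal to the minimizer $v/2$.

\medskip\noindent
{\bf 3.2. Level set in the unit ball.}
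The points $x_j$ above can be far from the origin. For the greedy step we can keep them bounded. We do this by adding to $w_k$ a large component in the new direction.

\begin{Theorem}\label{T3.2}
Let $|\D|\le N$, $\ln N\le c_0\sqrt d$ and $1<q\le2$. There is $E\in\cE_q^0$ such that every realization of the WCGA(co) with $t=1$ satisfies
$$
E(G_m)-E^*\ge c\min\left(1,d^{1-q/2}(\ln N)^{-q}\right),\qquad m\le d/2.
$$
\end{Theorem}
\begin{proof}
By monotonicity it suffices to consider $m=\lfloor d/2\rfloor$. Set $s:=150L$. Suppose that orthonormal $e_1,\dots,e_k$, $k<m$, are chosen. Let $\Phi_k$ be their span, $H_k:=\Phi_k^\perp$, and let $Q$ be the projection of $\D^\pm$ onto $H_k$. Take $f_0\in Q$ of the largest norm $r>0$ and put $\psi:=f_0/r$.

Let $Z$ be standard Gaussian in $H_k$. With probability at least $1-2Ne^{-2L}\ge1/2$, the functional $\<s\psi+Z,\cdot\>$ has a unique maximizer $f$ on $Q$, and $\<Z,f'-f_0\>\le2\sqrt L\|f'-f_0\|$ for all $f'\in Q$. On this event
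$$
\|f-f_0\|^2\le2r\<\psi,f_0-f\>\le\frac{2r}s\<Z,f-f_0\>\le\frac{4r\sqrt L}{s}\|f-f_0\|.
$$
Hence $f\ne0$ and
\be\label{3.2}
s\,\big\|f/\|f\|-\psi\big\|\le2s\|f-f_0\|/r\le8\sqrt L.
\ee
Since $|Q|\le2N$, some fixed $f\in Q$ satisfying (\ref{3.2}) is the unique maximizer with probability at least $1/(4N)$. Put $e_{k+1}:=f/\|f\|$. Let $C_k$ be the cone of those $w\in H_k$ for which $f$ is the unique maximizer of $\<w,\cdot\>$ on $Q$. Then $K_k:=C_k-s\psi$ is large in $H_k$.

After $m$ such steps take $z$ from Lemma \ref{L2.3}. Choose $\sigma_i=\pm1$ with $\sigma_i\<z,e_i\>\ge0$. By (\ref{2.5}) and (\ref{3.2}), for $k<m$ there is
$$
w_k=z_k+s\sigma_{k+1}e_{k+1}+R_k\in\sigma_{k+1}C_k,\qquad R_k\in H_k,\quad\|R_k\|\le14\sqrt L.
$$
Define $w_m$, $u_k$ and $v$ by (\ref{3.1}). We have $\|w_k-z_k\|\le164L\le164c_0\sqrt d$. As before, conditions (a) and (b) of Lemma \ref{L2.2} follow, now with $\eta:=331L/\sqrt d$. Set
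$$
x_j:=\frac1{2\sqrt m}\sum_{i\le j}\sigma_ie_i\in\tfrac12B.
$$
For $n:=j-k>0$, inequality (\ref{2.7}) and the Cauchy--Schwarz inequality give
$$
2\sqrt{md}\,\<u_k,x_j\>\ge s+\tfrac34n-17\sqrt{Ln}\ge n/4,
$$
because $17\sqrt{Ln}\le n/2+145L$. Since $d\le4m$, this is (c).

Let $E_0$ be the function from Lemma \ref{L2.2} and put
$$
E(x):=\tfrac12\left(E_0(x)+\dist(x,\tfrac12B)^q\right).
$$
The added term is convex. It satisfies (\ref{1.1}), being a minimum of the functions $\|x-y\|^q$, $y\in\frac12B$. It vanishes together with its gradient at $v/2$ and at all $x_k$. If $E(x)\le E(0)$, then $\dist(x,\frac12B)^q\le E_0(0)\le1/4$, and so $x\in B$. Thus $E\in\cE_q^0$, $E^*=0$, and $x_k$ is the only minimizer of $E$ on $\Phi_k$.

Suppose that the first $k<m$ atoms selected by the WCGA(co) span $\Phi_k$. Then $G_k=x_k$, and $E'(G_k)$ is a nonzero multiple of $w_k\in\pm C_k$. The projection of the next atom onto $H_k$ is therefore a nonzero multiple of $e_{k+1}$, and the next span is $\Phi_{k+1}$. By induction, $E(G_m)=\tau(\eta,m)/64$, which gives the required bound.
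\end{proof}

\section{Lower bounds for the algorithm with free relaxation}

{\bf 4.1. A zigzag in every dictionary.}
The construction of Section 3 spends one dimension on each iteration. To treat all $m$ we make the WGAFR(co) alternate between two atoms. Zigzagging is a classical source of slow convergence (see \cite{CC}). What we need here is that every dictionary admits a zigzag with nearly parallel gradients. We find it by applying Auerbach's maximal determinant argument to a random projection of the dictionary.

\begin{Lemma}\label{L4.1}
Let $\eta:=20\sqrt{L/d}$. There exist $\psi_0,\psi_1,\psi_2\in\D^\pm$, vectors $w_0,w_1,w_2$, a unit vector $v$ and $b_0>0$ such that

{\rm(i)} $\|w_i-v\|\le\eta$, $\<w_i,\psi_i\>>0$, and $\<w_i,\psi_j\>=0$ for $j\ne i$;

{\rm(ii)} $\psi_0$ maximizes $\<w_0,\cdot\>$ on $\D^\pm$;

{\rm(iii)} $\psi_i$ maximizes $\<w_i-bw_0,\cdot\>$ on $\D^\pm$ for $i=1,2$ and $0\le b\le b_0$.
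\end{Lemma}
\begin{proof}
Let $W$ be a uniformly distributed three-dimensional subspace and let $P$ be the orthogonal projection onto $W$. Call a triple from $\D^\pm$ {\it maximal for $W$} if its image under $P$ spans a parallelepiped of the largest volume. This volume is positive. Some fixed triple from $\D$ is maximal on an event $\Omega$ of probability at least $N^{-3}$. Let $V$ be its span and let $\psi_0$ be its first element. Normalize the determinant on $V$ to equal $1$ on this triple. Since $P$ multiplies all volumes in $V$ by the same factor, every triple from $\D^\pm\cap V$ with determinant $\pm1$ is maximal on $\Omega$.

We choose $\psi_1,\psi_2$ so as to control ties. Fix $X\in V$ outside all the subspaces $\sp(\psi_0,g)$, $g\in\D\cap V$. Among the pairs from $\D^\pm\cap V$ with $\det(\psi_0,\psi_1,\psi_2)=1$ take one that maximizes $\det(X,\psi_1,\psi_2)$. Let $\gamma_0,\gamma_1,\gamma_2$ be the coordinate functionals of the basis $\psi_0,\psi_1,\psi_2$ of $V$. Then $\gamma_1(X)\ne0$ and $\gamma_2(X)\ne0$. If $i\in\{1,2\}$, $g\in\D^\pm\cap V$ and $\gamma_i(g)=1$, then replacing $\psi_i$ by $g$ gives a competing pair. Therefore
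$$
\gamma_0(X)-\gamma_i(X)\gamma_0(g)\le\gamma_0(X),
$$
that is, $\gamma_i(X)\gamma_0(g)\ge0$. For $i=1,2$ replace $\psi_i$ by $-\psi_i$ if $\gamma_i(X)<0$. Since $\D^\pm$ is symmetric, in the resulting basis
\be\label{4.1}
g\in\D^\pm\cap V,\quad\gamma_i(g)=1\quad\Longrightarrow\quad\gamma_0(g)\ge0,\qquad i=1,2.
\ee

For $i=0,1,2$ let $H_i:=\{\psi_j:j\ne i\}^\perp$. On $\Omega$, Cramer's rule gives $Pg=\sum_j\alpha_jP\psi_j$ with $|\alpha_j|\le1$ for every $g\in\D$. Hence every $w\in W\cap H_i$ satisfies
$$
|\<w,g\>|=|\alpha_i\<w,\psi_i\>|\le|\<w,\psi_i\>|.
$$
Almost surely $W\cap H_i$ is a line, and by rotation invariance this line is uniformly distributed in $H_i$. It follows that the cone
$$
\{w\in H_i:\ \<w,\psi_i\>\ge|\<w,g\>|\ \text{ for all }g\in\D\}
$$
has Gaussian measure at least $N^{-3}/2$ in $H_i$. Let $K_i$ be its part where the inequality is strict for all $g\notin V$. For such $g$ the vectors $\psi_i\pm g$ are not orthogonal to $H_i$, so only a null set is removed. Thus $K_i$ is large in $H_i$. Since $\D\not\subset V$, we have $\<w,\psi_i\>>0$ on $K_i$.

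Let $z$ be standard Gaussian in $\R^d$. By (\ref{2.3}) and (\ref{2.4}), the following hold together with positive probability: $\|z\|\ge\sqrt d/2$, and for each $i$ the projection of $z$ onto $H_i$ is at distance less than $6\sqrt L$ from $K_i$ and at most $\sqrt2+3\sqrt L\le4\sqrt L$ from $z$. Put $v:=z/\|z\|$. Since $K_i$ is a cone, there is $w_i\in K_i$ with $\|w_i-v\|\le\eta$. This proves (i) and (ii).

Let $i\in\{1,2\}$ and $g\in\D^\pm$. We need $\<w_i-bw_0,g\>\le\<w_i,\psi_i\>$. If $\<w_i,g\><\<w_i,\psi_i\>$, this holds for small $b$. Otherwise $g\in V$ and $\gamma_i(g)=1$. Then $\<w_0,g\>=\gamma_0(g)\<w_0,\psi_0\>\ge0$ by (\ref{4.1}), and it holds for all $b\ge0$. Since $\D$ is finite, (iii) follows.
\end{proof}

\begin{Theorem}\label{T4.1}
Let $|\D|\le N\le e^{c_0d}$, $1<q\le2$ and $m\ge1$. There are $E\in\cE_q$ and a realization of the WGAFR(co) with $t=1$ such that
$$
E(G_m)-E^*\ge c\min\left(1,\Big(\frac d{\ln N}\Big)^{q/2}m^{1-q}\right).
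$$
\end{Theorem}
\begin{proof}
We use the notation of Lemma \ref{L4.1} and may assume $\eta\le1/16$. Set $\tau:=\tau(\eta,m)$, $\delta:=1/(8m)$ and $\xi_i:=\psi_i/\<w_i,\psi_i\>$. Let $i(k):=1$ for odd $k$ and $i(k):=2$ for even $k$. With a parameter $M\ge1$ define
$$
x_0:=0,\qquad x_1:=M\xi_0,\qquad x_{k+1}:=x_k+2\delta\xi_{i(k)},\quad1\le k<m.
$$
For $j\ge1$ we have
\be\label{4.2}
\<w_0,x_j\>=M,\qquad\<w_1,x_j\>=2\delta\lfloor j/2\rfloor,\qquad\<w_2,x_j\>=2\delta\lfloor(j-1)/2\rfloor.
\ee
For $1\le k\le m$ put
$$
s_k:=(k-1)\delta\le\tfrac18,\qquad b_k:=\<w_{i(k)},x_k\>/M,\qquad u_k:=w_{i(k)}-b_kw_0.
$$
Fix $M$ so large that $b_k\le b_0$ and $b_k\|w_0\|\le\min(\eta,\delta/2)$ for all these $k$. Then $\|u_k-v\|\le1/8$. Let $\e_{jk}:=1$ if $j-k$ is odd and $\e_{jk}:=0$ otherwise. By (\ref{4.2}),
\be\label{4.3}
\<u_k,x_j\>=\<w_{i(k)},x_j-x_k\>=s_j-s_k+\delta\e_{jk},\qquad1\le j,k\le m.
\ee
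We apply Lemma \ref{L2.1} to the data
$$
(x_*,y_*,a_*):=(v,0,0),\qquad y_0:=-\tau w_0,\qquad a_0:=5\tau/8,
$$
$$
y_k:=-\tau(1-s_k)u_k,\qquad a_k:=\tau(1-s_k)^2/2,\qquad1\le k\le m.
$$
The gradients are distinct, as their inner products with $\xi_0,\xi_1,\xi_2$ show. Also $\<y_k,x_k\>=0$ for every index.

We check (\ref{2.1}). For distinct $j,k\ge1$, (\ref{4.3}) gives
$$
\Delta(k,j)=\frac\tau2(s_j-s_k)^2+\tau(1-s_k)\delta\e_{jk}\ge\frac\tau2(s_j-s_k)^2+\frac{\tau\e_{jk}}{16m}.
$$
Since $\|u_j\|\le9/8$, $\|u_j-u_k\|\le2\eta\e_{jk}+\delta/2$ and $\delta\le|s_j-s_k|$, we have $\|y_j-y_k\|\le2\tau(|s_j-s_k|+\eta\e_{jk})$. Hence, by (\ref{2.2}),
$$
\|y_j-y_k\|^p\le(4\tau)^p(s_j-s_k)^2+(4\tau\eta)^p\e_{jk}\le\Delta(k,j).
$$
For the remaining pairs the right side of (\ref{2.1}) is at most $(4\tau)^p\le\tau/32$. The left side is at least $\tau/8$, because
$$
\Delta(*,k)=a_k\ge\frac\tau3,\qquad\Delta(k,*)=-\<y_k,v\>-a_k\ge\Big(\frac{49}{64}-\frac58\Big)\tau,\qquad k\ge0,
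$$
$$
\Delta(k,0)=a_0-a_k\ge\frac\tau8,\qquad\Delta(0,k)=a_k-a_0+\tau M\ge\frac{3\tau}8,\qquad k\ge1.
$$
We obtain $E\in\cE_q$ with $E^*=0$.

It remains to see that $G_k=x_k$ is a realization. By (ii) we can take $\ff_1=\pm\psi_0$. Since $u_1=w_1\perp\psi_0$, we get $G_1=x_1$. If $G_k=x_k$ with $1\le k<m$, then by (iii) we can take $\ff_{k+1}=\pm\psi_{i(k)}$. The plane $\sp(x_k,\psi_{i(k)})=\sp(x_{k+1},\psi_{i(k)})$ is orthogonal to $u_{k+1}$, so $G_{k+1}=x_{k+1}$. Thus $E(G_m)=a_m\ge\tau/3$.
\end{proof}

\noindent
{\bf 4.2. Level set in the unit ball.}
For $q=2$ a different argument works in the class $\cE_2^0$ and for every way of choosing the atoms. We use the following known fact, which is a consequence of the volume estimates in \cite{BF}, \cite{CP}, \cite{G}. For any $g_1,\dots,g_N\in\R^n$, $N\ge n$, there is a unit vector $v$ with
\be\label{4.4}
|\<v,g_i\>|\le C\Big(\frac{\ln(2N/n)}{n}\Big)^{1/2}\|g_i\|,\qquad i=1,\dots,N.
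\ee

\begin{Theorem}\label{T4.2}
Let $|\D|\le N\le e^{c_0d}$ and $m\ge1$. Consider an algorithm with $G_0=0$ in which $\ff_k\in\D$ is any given function of the points $G_0,\dots,G_{k-1}$ and of the values and gradients of $E$ at these points, and $G_k$ minimizes $E$ on $\sp(G_{k-1},\ff_k)$. Then there is $E\in\cE_2^0$ such that
$$
E(G_m)-E^*\ge c\min\left(1,\frac d{m\ln(2N/d)}\right).
$$
\end{Theorem}
\begin{proof}
It suffices to find $E$ with $D\subset3B$. Indeed, we can then pass to $E(3x)/9$, and the family of algorithms is invariant under this scaling.

Apply (\ref{4.4}) to the atoms in $\R^d$, and then to their projections onto the orthogonal complement of the vector obtained. The two vectors span a plane $V$. Denote by $z(x)$ and $y(x)$ the projections of $x$ onto $V$ and $V^\perp$. Since $c_0$ is small,
\be\label{4.5}
\|z(g)\|\le\theta\|y(g)\|,\quad g\in\D,\qquad\theta:=C\Big(\frac{\ln(2N/d)}d\Big)^{1/2}.
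\ee

Identify $V$ with $\R^2$. Let $b:=(1,0)$ and $U:=\{z:\|z-b\|<1/2\}$. Fix a smooth function $\chi$ with compact support in $U$ that equals the second coordinate of $z$ for $\|z-b\|\le1/4$. Set
$$
F_0(z):=\|z-b\|^2,\qquad F_\pm:=F_0\mp2\ka\chi.
$$
Here $\ka\in(0,1/8]$ is an absolute constant, so small that $|F_\pm-F_0|\le1/4$ and the Hessians of $F_\pm$ lie between $I$ and $3I$. The minimizer of $F_\pm$ is $b_\pm:=(1,\pm\ka)$. For $\sigma\in\{0,+,-\}$ define
$$
E_\sigma(x):=\|y(x)\|^2+\e F_\sigma(z(x)),\qquad\e:=10^{-6}\ka^2\min\Big(1,\frac1{\theta^2m}\Big).
$$
These functions are strongly convex, satisfy (\ref{1.1}) with $q=2$, and have $D\subset3B$. We show that for one of them the error is at least $c\e$.

Run the algorithm on $E_0$. If $z(G_m)\notin U$, the error is at least $\e/4$. Otherwise let $n\le m$ be the first index with $z(G_n)\in U$. The three functions have the same values and gradients wherever $z(x)\notin U$, and the minimizer on a subspace is characterized by its gradient. Hence the three runs produce the same $G_0,\dots,G_{n-1}$ and the same $\ff_n$. For the same reason $z(G_n)\in U$ in all three runs.

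Choose $G'\in G_{n-1}+\R\ff_n$ with $y(G')\perp y(\ff_n)$. Let $\Lambda\subset V$ be a line through the origin that contains $z(G')$. Every $x\in\sp(G_{n-1},\ff_n)$ has the form $\alpha G'+\la\ff_n$, and by (\ref{4.5})
\be\label{4.6}
\dist(z(x),\Lambda)\le\theta\|y(\la\ff_n)\|\le\theta\|y(x)\|.
\ee
Let $\omega$ denote the sine of the angle between two lines through the origin. It is a metric. Since $\omega(\R b_+,\R b_-)=2\ka/(1+\ka^2)\ge\ka$, there is a sign $\sigma$ with $\omega(\Lambda,\R b_\sigma)\ge\ka/2$. From now on we consider the run on $E:=E_\sigma$ and write $F:=F_\sigma$, $z_k:=z(G_k)$, $y_k:=y(G_k)$. We show that the line $\R z_k$ turns too slowly to reach $b_\sigma$.

From $\<E'(G_n),G_n\>=0$ and convexity we get
$$
2\|y_n\|^2=-\e\<F'(z_n),z_n\>\le\e(F(0)-F(z_n))=\e(1-F(z_n)).
$$
Since $F\le1/2$ on $U$, this implies $E(G_n)\le3\e/4$. For $k\ge n$ we then have $-1/4\le F(z_k)\le3/4$, and so $\|z_k-b\|\le\sqrt3/2$. Thus
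\be\label{4.7}
\|z_k\|\ge1/8,\qquad\|y_k\|\le\sqrt\e,\qquad k\ge n.
\ee
By (\ref{4.6}), $\omega(\Lambda,\R z_n)\le8\theta\sqrt\e$.

Let $k>n$ and $\delta_k:=E(G_{k-1})-E(G_k)$. Then $\sum_{k>n}\delta_k\le\e$. Since $E'(G_k)\perp G_k-G_{k-1}$, strong convexity gives
\be\label{4.8}
\delta_k\ge\|y_k-y_{k-1}\|^2+\frac\e2\|z_k-z_{k-1}\|^2.
\ee
Write $G_k=\alpha G_{k-1}+\la\ff_k$ and put $r:=\|y_k-\alpha y_{k-1}\|$. By (\ref{4.5}), $\|z_k-\alpha z_{k-1}\|\le\theta r$. Using (\ref{4.7}) and (\ref{4.8}) we obtain
$$
|1-\alpha|\le8(\|z_k-z_{k-1}\|+\theta r),
$$
$$
r\le\|y_k-y_{k-1}\|+|1-\alpha|\sqrt\e\le(1+8\sqrt2)\sqrt{\delta_k}+8\theta\sqrt\e\,r.
$$
Since $8\theta\sqrt\e\le1/2$, we get $r\le25\sqrt{\delta_k}$. Therefore
$$
\omega(\R z_{k-1},\R z_k)\le\theta r/\|z_k\|\le200\,\theta\sqrt{\delta_k}.
$$
Summing over $k$ and using the Cauchy--Schwarz inequality, we find
$$
\omega(\Lambda,\R z_m)\le208\,\theta\sqrt{m\e}\le\ka/4.
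$$
Consequently $\|z_m-b_\sigma\|\ge\omega(\R z_m,\R b_\sigma)\ge\ka/4$, and
$$
E(G_m)-E^*\ge\frac\e2\|z_m-b_\sigma\|^2\ge\frac{\e\ka^2}{32}.
$$
This proves Theorem \ref{T4.2}.
\end{proof}

\end{document}
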